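# Optimal Wiring of Sparsely Connected Hopfield Neural Networks: A Doubly Exponential Law for the Retrieval Error at Small Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retrieval error of Hebbian Hopfield networks with synchronous zero-temperature dynamics is minimized over all directed wirings that are independent of the patterns and have no self-couplings. Let $q$ random patterns be stored with average degree $k=\lambda q$, and let first $q\to\infty$ and then $\lambda\to\infty$. The recursion of Zhang and Chen for randomly wired networks is optimized by the delta degree distribution, with error rate $\exp[-(\frac12+o(1))\lambda]$. It is proved that the optimum over all wirings is $\exp[-(\frac12+o(1))4^{\lambda}]$. The lower bound holds for any number $N\ge k$ of neurons. The matching network requires $k\le N^c$ for a small absolute constant $c$, and retrieves every pattern from a randomly corrupted cue. Its retrieval time is polynomial in $k$ if $k\le\frac12\log_2N$, and exponential otherwise. Its in-degree distribution also tends to the delta function.

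*Keywords:* neural networks; complex networks; degree distribution; crosstalk noise; vector balancing

---

A Hopfield network [1] that stores an extensive number of patterns recalls them with a small fraction of wrong bits. For the fully connected network at small load $\alpha$, the replica method gives an error rate of roughly $e^{-1/(2\alpha)}$ [2]. Rigorous bounds were obtained in [3,4], and Burshtein [5] reached this exponent for random cues. In the other direction, Loukianova [6] proved that a positive error rate is unavoidable at every $\alpha>0$.

When synapses are scarce, one can also ask where to put them. The randomly diluted asymmetric model was solved in [7], and retrieval has been proved on graphs with good spectral properties [8,9]. Heavy-tailed or correlated degrees enlarge the retrieval phase [10–12], whereas clustering and short loops were reported to be harmful [13,14]. Zhang and Chen [15] derived the dynamics for an arbitrary degree distribution, neglecting loops. They found that the delta distribution performs best at a given average degree, and left open the joint effect of degrees and loops. At a fixed number of synapses per pattern, the error rates obtained in these works are at best exponentially small in that number. We know of no earlier pattern-independent wiring that does better, and of no lower bound on the error that covers all directed graphs.

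This paper determines how much can be gained from the wiring alone, in sparse networks at small load. With the Hebb rule and the neurons unchanged, the best error rate is doubly exponentially small, and we find the leading term of its logarithm. The gain comes from putting a few neurons in the wrong state so that the crosstalk seen by all others cancels. Reversing neurons to reduce crosstalk goes back to Morita [16], who changed the dynamics for this purpose. Here the connection graph does it.

Consider $N$ neurons $s_i=\pm1$ and $q$ patterns with independent uniform bits $\xi_i^\mu=\pm1$. Write $\xi_i=(\xi_i^1,\dots,\xi_i^q)$. A *wiring* is a deterministic matrix $C_{ij}\in\{0,1\}$ with $C_{ii}=0$. The degree of neuron $i$ is its number of inputs, $k_i=\sum_jC_{ij}$, and we require $\sum_ik_i\le kN$ for an integer $k$. The synchronous dynamics $s(t+1)=T(s(t))$ is

$$T(s)_i=\operatorname{sgn}h_i,\qquad h_i=\sum_jC_{ij}\,(\xi_i\cdot\xi_j)\,s_j,\qquad \operatorname{sgn}0=+1. \tag{1}$$

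The *error* of a state relative to pattern $\mu$ is the fraction of neurons with $s_i\ne\xi_i^\mu$. It equals $(1-m)/2$, where $m$ is the overlap. A *cue* is obtained from a pattern by flipping each bit independently with probability $(1-m_0)/2$, for a fixed $m_0\in(0,1]$.

Fix $\delta\in(0,1)$, and then fix $\lambda$ sufficiently large in terms of $\delta$. Let $q\to\infty$ with $k/q\to\lambda$ and $N\ge k$, and put

$$\varepsilon_-=\exp\left[-\tfrac12(1+\delta)4^\lambda\right],\qquad \varepsilon_+=\exp\left[-\tfrac12(1-\delta)4^\lambda\right]. \tag{2}$$

We prove two statements.

**(A)** *For every wiring, with probability tending to one, there is no pattern $\mu$ and state $s$ such that $s$ and $T(s)$ both have error at most $\varepsilon_-$ relative to $\mu$.*

**(B)** *Suppose $k\le N^c$, where $c>0$ is a small absolute constant. There is a wiring such that, with probability tending to one, the cues of all $q$ patterns lead to fixed points with error at most $\varepsilon_+$. All but at most $N^{2/3}$ neurons have degree $k-1$. The number of steps is $q^{O(1)}$ if $k\le\frac12\log_2N$, and $2^kq^{O(1)}$ otherwise.*

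Both proofs start from the separation of signal and noise. Fix $\mu$, and put $d=q-1$, $\sigma_j=\xi_j^\mu s_j$ and $\chi_j=(\xi_j^\mu\xi_j^\nu)_{\nu\ne\mu}$. The vectors $\chi_j\in\{\pm1\}^d$ are independent and uniform, and

$$\xi_i^\mu h_i=\sum_jC_{ij}\sigma_j+\chi_i\cdot\sum_jC_{ij}\sigma_j\chi_j. \tag{3}$$

If all $k$ inputs of a neuron are correct, the squared signal-to-noise ratio in Eq. (3) is about $\lambda$. We shall see that the best of the $2^k$ input states gives about $4^\lambda$. For (A) we must show that loops cannot improve on this value. For (B) we must build a network that finds the best input state.

Below, $\bar\Phi$ is the standard Gaussian tail, $\mathcal H$ is the binary entropy in nats, and $K$ is an absolute constant that may change from line to line. Unmarked norms are Euclidean or operator norms. Besides the classical probability inequalities, we use the fact [17, Theorem 4.4.5] that a $d\times l$ matrix $G$ of independent signs satisfies

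$$\Pr\left[\|G\|>K(\sqrt d+\sqrt l)\right]\le2e^{-d}. \tag{4}$$

We begin with the proof of (A). It suffices to show that, for a fixed $\mu$, the failure probability is exponentially small in $q$. Put

$$a=\frac{\delta}{100},\quad\lambda'=\lambda+a,\quad\theta=5^{-\lambda},\quad\Gamma^2=\left(1+\frac\delta2\right)4^\lambda,\quad p=\frac{\bar\Phi(\Gamma)}3 .$$

A neuron without inputs equals $+1$ in $T(s)$. If there are more than $4\varepsilon_-N$ such neurons, then more than $\varepsilon_-N$ of them are wrong, except with exponentially small probability, and we are done. Otherwise Markov's inequality leaves at least $aN/(3\lambda)$ neurons with $1\le k_i\le\lambda'd$.

Select each of these independently with probability $\theta/4$, and discard any selected neuron with more than $\theta k_i/2$ selected inputs. A selected neuron survives with probability at least $1/2$. Hence there is a set $L$, depending only on the wiring, with $|L|\ge a\theta N/(24\lambda)$, in which each neuron has $k_i'\ge1$ inputs outside $L$ and at most $\theta k_i'$ inside. For $i\in L$, Eq. (3) divided by $\sqrt{k_i'd}$ becomes $\alpha_i+\chi_i\cdot A_i+b_i$, where

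$$\alpha_i=\sum_{j\notin L}\frac{C_{ij}\sigma_j}{\sqrt{k_i'd}},\qquad A_i=\sum_{j\notin L}\frac{C_{ij}\sigma_j\chi_j}{\sqrt{k_i'd}},\qquad b_i=\sum_{j\in L}\frac{C_{ij}\sigma_j(1+\chi_i\cdot\chi_j)}{\sqrt{k_i'd}}. \tag{5}$$

Consider first the inputs from outside $L$. Let $A_i^J$ be $A_i$ with the coordinates in $J$ set to zero. Call $i$ *typical* if, for every $\sigma$ and every $J$ of size $\lceil\sqrt d\rceil$,

$$|\alpha_i|+a\le\Gamma\|A_i^J\|,\qquad\|A_i\|\le K\sqrt\lambda. \tag{6}$$

By Eq. (4), the second condition fails with exponentially small probability.

For the first condition, fix $\sigma$ and $J$, and put $\alpha=|\alpha_i|$ and $w=(\alpha+a)^2/\Gamma^2$. If $X$ is a sum of $k_i'$ independent signs divided by $\sqrt{k_i'}$, then

$$\Pr\left[\|A_i^J\|^2\le w\right]\le e^{d/2}\left(\mathbb E\,e^{-X^2/(2w)}\right)^{d-|J|}.$$

For Gaussian $X$ the expectation is $(1+1/w)^{-1/2}<\sqrt w$. Since $w$ ranges over a compact subset of $(0,\infty)$, the central limit theorem gives the bound $\sqrt w$ whenever $k_i'\ge k_0(\lambda,\delta)$.

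At most $2^{\lambda'd+1}e^{-\alpha^2d/2}$ input states have a given $\alpha$, and there are $e^{o(d)}$ choices of $\alpha$ and $J$. The failure probability is therefore at most

$$\max_{\alpha\ge0}\exp\left\{\frac d2\left[\lambda'\ln4-\ln\Gamma^2+1-\alpha^2+2\ln(\alpha+a)\right]+o(d)\right\}\le e^{-\delta d/10}, \tag{7}$$

because $1-\alpha^2+2\ln(\alpha+a)\le2a-(\alpha-1)^2$.

If $k_i'<k_0$, there are boundedly many input states and $\alpha_i\to0$. Hoeffding's inequality then gives $\|A_i^J\|^2\ge1/2$ for all $\sigma$ and $J$, except with exponentially small probability. Combining the two cases with Markov's inequality, we may assume that at least half of $L$ is typical.

Condition on the $\chi_j$ with $j\notin L$, which determine the typical neurons, and fix $\sigma$. For typical $i$, let $J$ index the largest coordinates of $A_i$ in absolute value. The other coordinates are $O(d^{-1/4})$, while $\|A_i^J\|\ge a/\Gamma$, so the Berry–Esseen theorem applies to $\chi_i\cdot A_i^J$. Independently, the coordinates in $J$ make a nonpositive contribution with probability at least $1/2$. By Eq. (6), the event

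$$\alpha_i+\chi_i\cdot A_i<-a \tag{8}$$

has probability at least $p$. These events are independent for different $i$. With $\ell=\lfloor p|L|/8\rfloor$, Chernoff's bound shows that at least $2\ell$ of them occur, except with probability $e^{-\ell/2}$.

Now $\ell/N\ge\exp[-\frac12(1+\frac\delta2)4^\lambda-O(\lambda)]$, so for large $\lambda$ we have $\varepsilon_-N\le N\mathcal H(\varepsilon_-)\le\ell/4$. There are thus at most $e^{\ell/4}$ vectors $\sigma$ with error at most $\varepsilon_-$. We may assume that each of them satisfies Eq. (8) at $2\ell$ neurons.

It remains to show that the connections inside $L$ cannot repair these neurons. If $T(s)$ also has error at most $\varepsilon_-$, then $b_i>a$ on some set $I\subset L$ of size $\ell$. The terms $1$ in $b_i$ contribute at most $\theta\sqrt{\lambda'}\le a/2$. Consequently

$$Q:=\max_{\sigma,I}\left|\sum_{i\in I}\sum_{j\in L}\frac{C_{ij}\sigma_j\,\chi_i\cdot\chi_j}{\sqrt{k_i'd}}\right|\ge\frac{a\ell}2. \tag{9}$$

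The maximum runs over $\sigma$ with error at most $\varepsilon_-$ and $|I|=\ell$. There are at most $e^{\ell/4}(e|L|/\ell)^\ell\le\exp(4^\lambda\ell)$ such pairs.

We use the decoupling theorem of de la Peña and Montgomery-Smith [18]. For independent variables $X_i$, an independent copy $(X_i')$, and functions $f_{ij}$ with values in a Banach space, it states that

$$\Pr\Big[\Big\|\sum_{i\ne j}f_{ij}(X_i,X_j)\Big\|\ge t\Big]\le K\Pr\Big[K\Big\|\sum_{i\ne j}f_{ij}(X_i,X_j')\Big\|\ge t\Big].$$

Since $C_{ii}=0$, we may replace $\chi_j$ in Eq. (9) by an independent copy $\chi_j'$, at the cost of these constants.

Let $G_i$ have as its columns the vectors $\chi_j'$ of the inputs of $i$ inside $L$. It has at most $\theta k_i'\le d$ columns. Given $\chi'$, each decoupled sum is a linear form in independent signs, with variance at most $\theta\sum_{i\in I}\|G_i\|^2/d$. Eq. (4), the bound $\|G_i\|^2\le d^2$ and Markov's inequality give $\sum_{i\in L}(\|G_i\|^2/d-K)_+\le\ell$, except with exponentially small probability. All the variances are then at most $K\theta\ell$.

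Apart from that exceptional probability, Hoeffding's inequality bounds the probability of Eq. (9) by

$$K\exp\left[4^\lambda\ell-a^25^\lambda\ell/K\right].$$

This is at most $Ke^{-\ell}$ for large $\lambda$. As $\ell$ is proportional to $N\ge k$, statement (A) is proved.

We turn to (B), and first show that a good input state exists. Put $v=4^{-\lambda}$ and $\eta=\delta/4$. For a $d\times k$ matrix $G$, define

$$\Sigma=\Big\{\sigma\in\{\pm1\}^k:\sum_j\sigma_j\ge(1-\eta)\sqrt{kd}\Big\},\qquad H(G)=\min_{\sigma\in\Sigma}\frac{\|G\sigma\|^2}k .$$

We claim that a matrix of independent signs satisfies

$$\Pr\left[H>(1+\eta)vd\right]=O(d^{-2}). \tag{10}$$

Only $k/d\to\lambda$ is used, so the claim also applies with $k-1$ columns. The proof combines a second moment calculation of the kind used in vector balancing [19,20], Frieze's concentration argument [21], and Lindeberg's replacement method as in [22]. We write $\omega$ for quantities that tend to zero when first $d\to\infty$ and then $\lambda\to\infty$.

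Let $G$ be standard Gaussian for the moment, and let $S=\{\sigma\in\{\pm1\}^k:\|G\sigma\|^2\le vkd\}$. The lower tail of the chi-square law gives

$$\mathbb E|S|=2^k\exp\left[\tfrac d2(\ln v+1-v)+o(d)\right]=\exp\left[\tfrac d2(1-v)+o(d)\right].$$

Take two vectors with overlap $R=\sigma\cdot\sigma'/k\in(-1,1)$, and put $x=G\sigma/\sqrt k$ and $y=G\sigma'/\sqrt k$. When $\|x\|^2,\|y\|^2\le vd$, the ratio of their joint density to the product of the marginals is

$$(1-R^2)^{-d/2}\exp\frac{2R\,x\cdot y-R^2(\|x\|^2+\|y\|^2)}{2(1-R^2)}\le(1-R^2)^{-d/2}e^{|R|vd}.$$

At most $4^ke^{-kR^2/2}$ pairs have overlap $R$. For $|R|\le1-\lambda^{-2}$ and large $\lambda$, we have $-\frac12\ln(1-R^2)\le\lambda R^2/4$. The expected number of pairs in $S$ with such an overlap is therefore at most

$$(\mathbb E|S|)^2\exp\left[d\left(v|R|-\lambda R^2/4\right)+o(d)\right]. \tag{11}$$

The remaining overlaps contribute at most $2e^{k\mathcal H(\lambda^{-2})}\mathbb E|S|=e^{\omega d}\mathbb E|S|$ in total.

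Let $Y$ count the ordered pairs in $S$, including equal ones, with $|R|\ge3/\sqrt\lambda$. The quantity $v|R|-\lambda R^2/4$ is always at most $v^2/\lambda$, and is at most $-2$ for these pairs. Hence

$$\mathbb E|S|^2\le e^{v^2d}(\mathbb E|S|)^2,\qquad\mathbb EY\le e^{\omega d}\,\mathbb E|S|.$$

By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-v^2d}/8$ we have both $|S|\ge\mathbb E|S|/2$ and $Y\le8e^{v^2d}\mathbb EY$. Turán's theorem then gives at least $|S|^2/Y$ vectors in $S$ with all mutual overlaps below $3/\sqrt\lambda$. Keep a set $S'$ of $e^{(1/2-\omega)d}$ of them.

We now look for a vector with a large signal. For an independent standard Gaussian $\zeta\in\mathbb R^k$, Sudakov–Fernique comparison with independent variables gives

$$\mathbb E_\zeta\max_{\sigma\in S'}\zeta\cdot\sigma\ge(1-\omega)\sqrt{2k\ln|S'|}=(1-\omega)\sqrt{kd}.$$

The function $b^{-1}\ln\sum_{S'}e^{b\zeta\cdot\sigma}$ is within $d/b$ of this maximum, and its third partial derivatives are at most $Kb^2$ in absolute value. Replacing the coordinates of $\zeta$ one by one with random signs therefore changes the expected maximum by at most $K(d/b+kb^2)$. For $b=\lambda^{-1/3}$, this is $\omega\sqrt{kd}$.

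For random signs the maximum has variance at most $k$, so it exceeds $(1-\eta)\sqrt{kd}$ with probability at least $1/2$. Multiplying the columns of $G$ by the signs $\zeta_j$ preserves its law. Thus $\Pr[H\le vd]\ge e^{-v^2d}/16$.

The function $\sqrt H$ is $1$-Lipschitz in the entries of $G$. Gaussian concentration now yields $\mathbb E\sqrt H\le\sqrt{vd}+\sqrt{2v^2d+2\ln16}$ and $\operatorname{Var}\sqrt H\le1$. For large $\lambda$ this gives

$$\mathbb EH\le(1+\eta/2)vd+o(d). \tag{12}$$

To transfer Eq. (12) to sign matrices, put $x_\nu=(G\sigma)_\nu/\sqrt k$ and $F=-\beta^{-1}\ln\sum_{\Sigma}\exp(-\beta\sum_\nu x_\nu^2)$. Then $|F-H|\le k/\beta$ and

$$\left|\partial^3F/\partial G_{\nu j}^3\right|\le K\beta^2k^{-3/2}\langle|x_\nu|^3\rangle,$$

where the brackets denote the Gibbs average. Since $e^{-\beta x_\nu^2}$ decreases with $|x_\nu|$, deleting this factor from the Gibbs weight can only increase the average. The new weight is independent of row $\nu$. So the expected average is at most $K(1+|t|^3)$ when $G_{\nu j}=t$ and the other entries are independent signs or Gaussians. Replacing all $kd$ entries thus changes $\mathbb EF$ by $O(\beta^2\sqrt d)$. Letting $\beta\to\infty$ after $d\to\infty$ proves Eq. (12) for signs.

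Finally, let $H_\nu$ be the minimum with row $\nu$ deleted, attained at $\sigma^{(\nu)}$. Then $0\le H-H_\nu\le(G\sigma^{(\nu)})_\nu^2/k$, and the right side has a bounded fourth moment. Exposing the rows one at a time, Burkholder's martingale inequality gives $\mathbb E(H-\mathbb EH)^4\le Kd^2$. Markov's inequality completes the proof of Eq. (10).

The network for (B) consists of a small *core*, which contains $k-1$ *hubs*. Every neuron outside the core has exactly the hubs as its inputs, and has no outputs. The core must drive the hubs to the minimizer in Eq. (10). The difficulty is that we may choose neither the sign nor the size of any coupling. We overcome it by showing that a pattern-independent wiring can simulate Boolean circuits.

The *message* of a set of neurons is $M=\sum_js_j\xi_j\in\mathbb Z^q$. By Eq. (1), a neuron that *reads* this set, meaning that it has these inputs, takes the value $\operatorname{sgn}(\xi_i\cdot M)$. Messages of disjoint sets add. An *idle* neuron has no inputs, and equals $+1$ at all times $t\ge1$. Put

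$$\kappa=q^{-10},\qquad\gamma=\kappa^{12},\qquad n=\gamma^{-8}.$$

A *block* consists of $n$ neurons that read a common set of at most $n^2$ neurons. In a block of *noise level* $\tau$, each neuron also reads $\tau^2/q$ idle neurons of its own. They add to its field a constant $z_i$, which is distributed as a sum of $\tau^2$ independent signs and is independent of $\xi_i$. Unless stated otherwise, $\tau=0$.

A block that receives the common message $M$ sends the message $M'$, where

$$\frac{M'}n=\mathbb E\left[\xi\operatorname{sgn}(\xi\cdot M+z)\right]+O(n^{-1/3}). \tag{13}$$

Here and below, vector error terms are coordinatewise. By Hoeffding's inequality, Eq. (13) holds for all possible $M$ at once, except with probability $2q(2n^2+1)^qe^{-n^{1/3}/2}\le e^{-q^2}$. We use at most $2^kq^{O(1)}$ blocks, so we may assume that it holds for all of them. Because of this uniformity, feedback will cause no problem of dependence.

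Call the $2q$ signed coordinate vectors $\pm e_1,\dots,\pm e_q$ *letters*. A block *holds* the letter $x$ if $s_i=\xi_i\cdot x$ throughout the block. By Eq. (13), its message is then $n(x+O(n^{-1/3}))$. If one coordinate of a message exceeds the sum of all the others in absolute value, any neuron reading it takes the value $\xi_i\cdot x$ for the corresponding letter $x$. Letters can therefore be copied and delayed exactly. Disjoint copies provide positive integer weights.

The first component is a winner-take-all module. Call $x\in\mathbb R^q$ *decided* if $\|x\|\le1/\kappa$ and its largest absolute coordinate exceeds each of the others by at least $\kappa$. Let $W(x)$ be the letter having the largest inner product with $x$. We construct a chain of $q^{O(1)}$ blocks that turns any input message $nx$, with $x$ decided, into a block holding $W(x)$. It exploits the instability of mixture states near the critical temperature [23]. The resulting recursion is a discrete form of Haken's competition equations [24].

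Take a chain of $\kappa^{-21}$ noisy blocks, and rescale the message entering a block of noise level $\tau$ as $y=M/(\tau\sqrt{6\gamma})$. Choose the first noise level so that the initial $y$ is $x$ times a factor in $[\kappa/2,\kappa]$. Choose all the later levels equal, with $\sqrt{2/\pi}\,n/\tau=1+\gamma+O(1/n)$, and use this level to rescale the last output as well. The Berry–Esseen theorem gives

$$\mathbb E_z\operatorname{sgn}(\tau h+z)=\sqrt{2/\pi}\,(h-h^3/6)+O(|h|^5+1/\tau).$$

Also $\mathbb E[\xi^\nu(\xi\cdot y)^3]=3\|y\|^2y_\nu-2y_\nu^3$ and $\mathbb E|\xi\cdot y|^5\le K\|y\|^5$. For $\|y\|\le2$, Eq. (13) therefore becomes

$$y_\nu'=y_\nu\left[1+\gamma\left(1-3\|y\|^2+2y_\nu^2\right)\right]+O(\gamma^2). \tag{14}$$

Up to $O(q\gamma^2)$, the increment of $\|y\|^2$ lies between $2\gamma\|y\|^2(1-3\|y\|^2)$ and $2\gamma\|y\|^2(1-\|y\|^2)$. So the norm increases on $[\kappa^2/2,1/2]$, decreases on $[3/2,2]$, and stays in $[\kappa^2/2,2]$.

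Suppose that $W(x)=e_1$, and put $\rho=y_\nu/y_1$ for $\nu\ne1$. Initially $|\rho|\le1-\kappa^2/2$. As long as this holds for all $\nu\ne1$, we have $y_1\ge\|y\|/\sqrt q\ge\kappa^3$, and

$$\rho'=\rho\left[1-2\gamma y_1^2(1-\rho^2)\right]+O(\gamma\kappa^9). \tag{15}$$

If $|\rho|\ge1/(2q)$, the main term reduces $|\rho|$ by at least $\gamma\kappa^8/(2q)$, so the net reduction exceeds $\gamma\kappa^9=\kappa^{21}$. Otherwise $|\rho|$ grows by at most $O(\gamma\kappa^9)$. At the end of the chain every ratio is below $1/q$ in absolute value, and one further noiseless block holds exactly $W(x)$.

The second component supplies random letters. Let $nz$ now denote the message of $\lfloor n^2/q^4\rfloor$ fresh idle neurons. The coordinates of $z$ are independent normalized binomial variables with standard deviation about $q^{-2}$. Except with probability $O(\kappa q^4)=O(q^{-6})$, their absolute values are below $1/(2q)$ and differ pairwise by at least $2\kappa$. We use $O(q^4)$ such sources, so we may assume this for all of them.

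A module reading one source eventually holds the constant letter $W(z)$. With ties in the definition of $W$ broken at random, these letters are independent and uniform. We prepare $q^4$ triples $(r,f,g)$ of them, shared by the whole core.

The third component reverses a letter and tests two letters for equality. For letters $x,y,w$, define

$$D(x,y,w)=W(2x+4y+5w),\qquad U(x,y,w)=D\big(D(D(x,y,f),f,g),g,w\big). \tag{16}$$

The integer vector $2x+4y+5w$ always has a unique largest absolute coordinate, so a module computes $D$. The output is one of its three arguments. If $y\perp w$, the output is $y$ for $x\in\{y,-w\}$ and $w$ otherwise. This is a signed version of the dual discriminator, whose functional completeness was shown by Fried and Pixley [25].

Consider $U(x,r,r)$. If $r,f,g$ lie on three distinct axes, the rule just given shows that

$$U(x,r,r)=\begin{cases}g,&x\in\{r,-f\},\\ r,&\text{otherwise.}\end{cases}$$

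In this case the output is never $x$, and it is $-x$ exactly when $r=-x$.

If the three axes are not distinct, an output $\pm x$ can arise in only two ways. Either one of $r,f,g$ also lies on the axis of $x$, or $x$ passes the first two gates alone, which requires $f=-r$ and $g=-f$. These events have probability $O(q^{-2})$. By symmetry the mean output is parallel to $x$, and hence

$$\mathbb E\,U(x,r,r)=-\left(\frac1{2q}+O(q^{-2})\right)x. \tag{17}$$

Similarly, suppose that $f$ and $g$ lie on distinct axes which avoid those of $x,y,w$. Then $U(x,y,w)$ is $g$ if $x=y$, and $w$ otherwise. Thus

$$\mathbb E\,U(x,y,w)=\mathbf 1[x\ne y]\,w+O(1/q). \tag{18}$$

By Hoeffding's inequality, the averages over our $q^4$ triples are within $q^{-3/2}$ of these expectations in every coordinate, for all letters at once, with probability tending to one. Summing over the triples, we obtain modules of size $q^{O(1)}$ for

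$$W\Big(\sum U(x,r,r)\Big)=-x,\qquad W\Big(2\sum U(x,y,w)+q^4(-w)\Big)=\begin{cases}w,&x\ne y,\\-w,&x=y.\end{cases} \tag{19}$$

Boolean circuits now follow. Let two blocks read each other. Under the cue for pattern $\mu$, their initial messages are $n(m_0e_\mu+O(n^{-1/3}))$, except with probability at most $e^{-q^2}$. Both blocks then hold $e=e_\mu$ at all times $t\ge1$. Represent true by $e$ and false by $-e$. Eq. (19) provides NOT and an equality test for letters. A block reading three bits computes their majority, which provides AND and OR. Any Boolean circuit can thus be simulated at a cost of $q^{O(1)}$ neurons, synapses and time steps per gate.

The fourth component reads the hubs. Hub $j$ sends the message $u_j=s_j\xi_j$. By Eq. (13), a block reading only this hub sends $n(c_qu_j+O(n^{-1/3}))$, where $c_q=q^{-1}\mathbb E|\sum_\nu\xi^\nu|\ge1/q$. Feed this block and a fresh source $nz$ into a module. Its input is decided, and its output is the letter $u_j^\nu e_\nu$ for the index $\nu$ that maximizes $u_j^\nu z^\nu$.

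For either fixed value of $s_j$, this index is uniformly distributed. We attach $q^2$ such modules to each hub. With probability tending to one, for every hub and both values of $s_j$, their outputs list the whole set $\{u_j^\nu e_\nu:1\le\nu\le q\}$.

The lists of hubs $j$ and $l$ have $(q+u_j\cdot u_l)/2$ distinct letters in common, and the list of $j$ contains $e$ exactly when $e\cdot u_j=1$. Equality tests followed by a circuit of polynomial size therefore compute the binary digits of

$$B_{jl}=(e\cdot u_j)(e\cdot u_l)(u_j\cdot u_l)-1=\chi_j\cdot\chi_l. \tag{20}$$

Insert delays so that all paths from the hubs to any given gate have equal length. Each evaluation then uses the hub states at a single time. The result in Eq. (20) does not depend on those states. Hence, after $q^{O(1)}$ steps, the digits of $B$ are correct and constant, however the hubs behave.

We can now close the loop. Let $G$ have as its columns the vectors $\chi_j$ of the hubs, so that $\|G\sigma\|^2=\sigma^{\mathsf T}B\sigma$. A circuit of size $2^kq^{O(1)}$ and depth $q^{O(1)}$ compares all $\sigma\in\Sigma$ and returns the lexicographically first minimizer $\sigma^*$. Hub $j$ reads only the block holding $\sigma_j^*e$, and so settles at $s_j=\sigma_j^*\xi_j^\mu$. If $k\le\frac12\log_2N$, this core has at most $N^{2/3}$ neurons and synapses. Once the hubs are constant, the whole network reaches a fixed point within $q^{O(1)}$ further steps.

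For larger $k$, we replace the search circuit by an automaton that runs through the sign vectors, keeps the best admissible one so far, and halts. Its state consists of $O(k)$ bits, encoded so that all are true at the start. Its transition circuit has size $q^{O(1)}$, and we give all its paths equal length. Only the initialization needs an argument.

Take $q^8$ disjoint chains of $t_1$ copying blocks, each fed by $n$ idle neurons. Because of the cue, the last block of each chain holds $e$ for $1\le t\le t_1$, with probability tending to one. Afterwards its message is constant and independent of the cue. This message has mean zero, since reversing one pattern along the chain changes no coupling within it. By Hoeffding's inequality, with probability tending to one the total message of the last blocks then has $\ell_1$ norm at most $nq^{11/2}$.

Let each state block read all these last blocks, together with $q^6$ copies of its next value. The message of the copies always has $\ell_1$ norm at most $nq^7$. So the chains force the value true until time $t_1$, and the copies prevail afterwards. Choose $t_1=q^{O(1)}$ larger than the settling time of $B$ plus the length of one cycle of the automaton. The automaton then starts correctly and halts at $\sigma^*$, and the network reaches a fixed point in $2^kq^{O(1)}$ steps. This core has $q^{O(1)}$ neurons and synapses, which is at most $N^{2/3}$ if $k\le N^c$ and $c$ is small.

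In both versions the average degree is at most $k-1+N^{-1/3}\le k$. By a union bound in Eq. (10), we may assume that $H\le(1+\eta)vd$ for all $q$ patterns. The vectors $\chi_i$ outside the core are independent of $G$ and $\sigma^*$. By Eq. (3) and Hoeffding's inequality, given the core, these neurons are wrong independently, each with probability at most

$$\exp\left[-\frac{(\sum_j\sigma_j^*)^2}{2\|G\sigma^*\|^2}\right]\le\exp\left[-\frac{(1-\eta)^2}{2(1+\eta)}4^\lambda\right]<\varepsilon_+. \tag{21}$$

The core is a vanishing fraction of the network. One more application of Hoeffding's inequality shows that the error is at most $\varepsilon_+$ for all patterns, with probability tending to one. This proves (B).

Together, (A) and (B) determine the least error rate $\varepsilon^*$ that a wiring can sustain. For $k\le N^c$, with $q\to\infty$ before $\lambda\to\infty$,

$$\ln(1/\varepsilon^*)=\left(\tfrac12+o(1)\right)4^{\lambda}. \tag{22}$$

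It is instructive to compare Eq. (22) with the networks of Ref. [15]. For a degree distribution $P$, the recursion derived there reads

$$m(t+1)=1-2\int dk'\,P(k')\,\bar\Phi\left(m(t)\sqrt{k'/d}\right). \tag{23}$$

Since $m\le1$ and $\bar\Phi(\sqrt x)$ is convex, Eq. (23) allows no limiting error below $\bar\Phi(\sqrt\lambda)$. Its retrieval fixed points give the first two rows of the following table.

| Wiring | $\ln(1/\varepsilon)$ for large $\lambda$ |
|---|---|
| Random inputs, power-law degrees with exponent 3 | $\lambda/4$ |
| Random inputs, delta or binomial degrees | $\lambda/2$ |
| Optimal wiring | $4^\lambda/2$ |

Equivalently, at a small fixed tolerance $\varepsilon$, the randomly wired delta network stores about $k/(2\ln(1/\varepsilon))$ patterns, while the optimal wiring stores $(2+o(1))k/\log_2\ln(1/\varepsilon)$. The two networks have the same limiting distribution of $k_i/k$. There is no conflict with Ref. [15], whose derivation assumes randomly chosen inputs and negligible loops.

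In summary, for sparse Hebbian networks at small load, the best pattern-independent wiring replaces the squared signal-to-noise ratio $k/q$ by $4^{k/q}$. No arrangement of degrees, hubs or loops improves this to leading order. The construction is an existence proof: the polynomials in it have very high degree, so it says nothing about networks of the sizes usually simulated. It also relies on asymmetric connections, zero temperature, the tie rule in Eq. (1), and random cues. The optimum for symmetric wirings, or for wirings in which every neuron has $O(k)$ outputs, remains to be determined.
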